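# Two Tasks Can Need Exponentially More Memory Than One

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Papadimitriou and Peng showed that continual learning of $k$ tasks can cost as much memory as $k$ separate models. We show that it can cost far more, and determine the worst case up to logarithmic factors. For a class of $N$ hypotheses, one task takes $\log_2 N$ bits. We prove that two tasks can require $\Omega(N/\log^4N)$ bits, even for an improper learner allowed 40% error, so keeping one bit per hypothesis is nearly optimal. For linear classifiers with margin $\gamma$, one task takes $\tilde O(\gamma^{-2})$ bits, whereas $k\ge2$ tasks with error $\epsilon$ take $\tilde\Theta(k/(\epsilon\gamma^4))$ bits. Both results follow from a new Fisher information inequality for one-way communication with side information on a randomly pruned tree. With $c$ passes, where $c$ is at least polylogarithmic in $N$, the optimal memory for two tasks and constant error drops to $\tilde\Theta(\sqrt{N/c})$.

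## 1 Introduction

A continual learner meets its tasks one at a time and must end with a single classifier that is accurate on all of them. Practical methods differ in what they carry from task to task. Regularization methods keep a few copies of the model, dynamic architectures add a component for each task, and replay methods keep examples. The first two approaches rely on the hope that what is worth remembering about a task is not much larger than a model that solves it.

Chen, Papadimitriou and Peng [CPP22] formalized continual learning in the realizable PAC model. For VC dimension $d$ and $b$-bit examples, they proved that learning $k$ tasks to error $\epsilon$ can require $\Omega(kdb/\epsilon)$ bits. This holds even for improper learners, whose output may be any function. They also gave a boosting algorithm that uses $\tilde O(db)$ bits when logarithmically many passes are allowed.

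As a function of $k,d,b$ and $\epsilon$, their lower bound is nearly matched by storing samples. However, their hard class has $\log|\mathcal H|=\Theta(db)$, so one hypothesis is already as long as a training set. At constant error, the bound therefore equals the cost of keeping one model per task, which is their point of comparison.

Separate models do not by themselves solve the problem, because a test point does not say which task it came from. This leaves a basic question. *How much more than one model per task must a continual learner remember?* We show that the gap can be exponential, and that it is already exponential at the second task.

### 1.1 Our results

We use the model of [CPP22], recalled in Section 2. If $|\mathcal H|=N$, then $\lceil\log_2N\rceil$ bits suffice for one task. For any number of tasks, $N$ bits suffice: draw $O(\epsilon^{-1}\log(Nk))$ samples from each task and record which hypotheses remain consistent. Our main result says that this second algorithm is nearly optimal, for a very simple class.

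Let $\mathcal L_N$ consist of the $N=2n$ literals $x\mapsto x_j$ and $x\mapsto 1-x_j$ on $\{0,1\}^n$.

**Theorem 1.1.** *Every one-pass $(0.4,0.01)$-continual learner for $\mathcal L_N$ over two tasks, proper or improper, uses $\Omega(N/\log^4N)$ bits of memory.*

With two tasks and constant error, the bound of [CPP22] is $\Omega(\log|\mathcal H|)$. Theorem 1.1 is exponentially larger, and no class can improve it by more than $O(\log^4N)$. It also applies to every class containing the literals, such as decision trees or sparse halfspaces.

Our second result obtains the full factor $k/\epsilon$ for linear classifiers. Call tasks on the unit ball *$\gamma$-separable* if a single unit vector $u$ satisfies $(2y-1)\langle u,x\rangle\ge\gamma$ for all their examples $(x,y)$.

**Theorem 1.2.** *There is a constant $C_0$ with the following property. Let $k\ge1$, $\epsilon\in(0,0.4]$, $\gamma\in(0,1)$ and $L=\lceil\log_2(k/(\epsilon\gamma^4))\rceil$, and suppose $\gamma^{-2}\ge C_0L^3$. In some dimension $O(L/\gamma^2)$, every one-pass $(\epsilon,0.01)$-continual learner for $k+1$ $\gamma$-separable tasks, proper or improper, uses*
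$$\Omega\left(\frac{k}{\epsilon\gamma^4L^4}\right)\text{ bits of memory.}$$

In this dimension, a rounded hyperplane and a rounded example each take $\tilde O(\gamma^{-2})$ bits. By the VC bound, it suffices to store $\tilde O(1/(\epsilon\gamma^2))$ examples per task and separate them at the end. So replay is optimal up to logarithmic factors, and it costs about $1/(\epsilon\gamma^2)$ models per task. Dagan, Kur and Shamir [DKS19] had proved an $\Omega(\gamma^{-4})$ bound for one-pass algorithms that must output a hyperplane.

Finally, we determine how much revisiting the two tasks helps.

**Theorem 1.3.** *There is a constant $C$ such that the following hold.*

1. *For $C\log^3N\le c\le N$, every class of $N$ hypotheses has a $c$-pass $(\epsilon,0.01)$-continual learner over two tasks with memory $\sqrt{N/c}\cdot\mathrm{poly}(\log N,1/\epsilon)$.*
2. *For every $c$, a $c$-pass $(0.4,0.01)$-continual learner for $\mathcal L_N$ over two tasks needs $\Omega(\sqrt{N/c})$ bits.*

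Thus the factor $db$ in the multi-pass algorithm of [CPP22] cannot be replaced by any polynomial in $\log|\mathcal H|$, even with $|\mathcal H|^{0.99}$ passes. Part 1 also shows that Theorem 1.1 cannot follow from a lower bound on interactive communication.

### 1.2 Technique overview

**Hiding a shift.** Following [CPP22], we use three players. Alice holds the earlier data and Bob holds the last task. Charlie must classify a test point from Bob's short message.

Alice's examples are positive. Bob's are negative, and are fresh samples from nearly the same population, shifted by a hidden vector $w$. The shift makes the tasks separable. Bob has too many examples to memorize, so a short classifier must detect the shift on unseen points.

**Pruning at every scale.** If the populations were identical, a small sketch of Alice's mean would reveal $w$. To prevent this, we organize the population as a binary tree of nested clusters. Bob loses a random fraction of about $\tau$ of the clusters at every level, and Alice does not know which ones.

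Informally, the mean of a large cluster is now unreliable because some of its subclusters are missing. The mean of a small cluster is unreliable because of sampling noise. With $\tau$ inversely proportional to the depth, the populations still share 99% of their mass on average.

**A differential inequality.** To handle arbitrary messages, we study the Fisher information $J$ that Bob has about the shift. Without pruning, an $m$-bit message can make $J$ far larger than $m$. We show that $J$ can be large only if it is sensitive to further pruning, in the sense that roughly
$$J^2\lesssim \frac m\tau\cdot\left|\frac{dJ}{d\tau}\right|.$$
Integrating gives $J=O(m/\tau^2)$, apart from a term due to the prior, regardless of the size of the tree. A shift along one coordinate then gives Theorem 1.1, and a Gaussian shift gives Theorem 1.2.

**Several passes.** With interaction, the learner can find and discard the regions where one task has much larger second moments than the other. Either this already separates the tasks, or it lets the learner cancel their means well enough for a sketch to find the target.

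### 1.3 Additional related work

**Continual learning and memory.** Knoblauch, Husain and Diethe [KHD20] argue that optimal continual learning needs perfect memory when the output must be a feasible parameter. Xu [Xu26] studies the memory needed for rank-constrained regression updates. Both restrict the form of the output. Brown, Bun and Smith [BBS22] prove memory bounds for improperly learning sparse models from a stream of independent examples. Their bounds decay with the number of samples, which is unlimited here.

**Communication complexity of learning.** Distributed PAC learning was studied in [BBFM12, KLMY19]. For proper learners, a linear bound for $\mathcal L_N$ follows from set disjointness using only three examples, which an improper learner can simply hash. The closest result to Theorem 1.2 is that of [DKS19], who also describe the sampling upper bound. Their lower bound already holds for $\Theta(\gamma^{-2})$ examples, whose labels can likewise be stored by hashing in $\tilde O(\gamma^{-2})$ bits. A $\sqrt N$ memory threshold also arises in a different problem, prediction with $N$ experts against an adaptive adversary [PR23].

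**Sources of the techniques.** Bounding Fisher information by communication follows [BHÖ20, BÖ21], and Fact 2.3 uses the log-Sobolev inequality as in [ALPC19]. Our population is a Gaussian version of broadcasting on trees [EKPS00]. Differentiating information with respect to an erasure rate is familiar from coding theory and pinning arguments [Mon08]. Section 4 adapts the matrix-power filter of robust statistics [DKPP22]. To our knowledge, the pruned instance and Lemma 3.3 are new.

## 2 Preliminaries

**Continual learning.** A task is a distribution on $\mathcal X\times\{0,1\}$. Tasks $\mathcal D_1,\dots,\mathcal D_k$ are *realizable* if one $h\in\mathcal H$ has zero error on all of them.

A learner with $m$ bits of memory has a state in $\{0,1\}^m$. In stage $i$, it draws any number of samples from $\mathcal D_i$ and computes a new state. Nothing else survives the stage. The last state is decoded into a function $h:\mathcal X\to\{0,1\}$. A $c$-pass learner goes through the sequence $c$ times.

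The learner is an *$(\epsilon,\delta)$-continual learner* if, on every realizable sequence, with probability at least $1-\delta$ its output has error at most $\epsilon$ on every task. In Theorem 1.2, $\gamma$-separability takes the place of realizability.

Our lower bounds allow the learner to see each distribution exactly and to use a free random string, shared with the decoder. Once that string is fixed, there are at most $2^m$ possible outputs. All maps are measurable, and the learner is extended arbitrarily to inputs on which it is undefined.

**Tools from information theory.** Information is measured in nats, and $\mathbf e_j$ is the $j$-th basis vector. The following facts are proved in Appendix A.

**Fact 2.1.** *If $U$ is a centered Gaussian vector with covariance at most $\lambda I$, then $\mathbb E\|\mathbb E[U\mid W]\|^2\le2\lambda\, I(U;W)$ for every random variable $W$.*

For the next two facts, let $W$ take finitely many values, and let $Y_i=A_i+G_i\in\mathbb R^n$ for $i\le r$. Here the $G_i$ are independent standard Gaussian vectors, independent of $(W,A_1,\dots,A_r)$. Write $Y+w$ for $(Y_1+w,\dots,Y_r+w)$. The *score* of $(W,Y)$ is
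$$s=\mathbb E\Big[\sum_iG_i\ \Big|\ W,Y\Big].$$

**Fact 2.2.** *For every $R\in\mathbb R$,*
$$\frac1n\sum_{j=1}^n\big\|(W,Y+R\mathbf e_j)-(W,Y)\big\|_{\mathsf{TV}}\le\frac{|R|}2\sqrt{\frac{\mathbb E\|s\|^2}n}.$$

**Fact 2.3.** *Let $w\sim\mathcal N(0,\kappa^2I_n)$ and $\zeta\sim\mathcal N(0,I_n)$ be independent of each other and of everything above. Then $V=(W,Y+w)$ satisfies*
$$\big\|(V,\zeta-w)-(V,\zeta)\big\|_{\mathsf{TV}}\le\frac{\kappa^2}2\sqrt{\mathbb E\|s\|^2+n/2}.$$

## 3 Lower bounds for one pass

We first define a communication problem and state a bound for it. Section 3.2 deduces Theorems 1.1 and 1.2, and Section 3.3 proves the bound.

### 3.1 Communication problem

Take a complete binary tree of depth $L$, with root $o$ and leaf set $\Omega$. Let $\Omega_v$ be the set of leaves in the subtree of $v$. Fix $\sigma>0$ and put $\tau=0.01/(L+1)$. All the following draws are independent.

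1. Draw $\xi_o\sim\mathcal N(0,\sigma^2I_n)$, and $\xi_v\sim\mathcal N(0,I_n)$ for each $v\ne o$. The *center* of a leaf $\omega$ is $a_\omega=\sum_{v:\,\omega\in\Omega_v}\xi_v$.
2. For each leaf $\omega$ and each player $P\in\{A,B,C\}$, draw $g^P_\omega,\zeta^P_\omega\sim\mathcal N(0,I_n)$ and set
$$y^P_\omega=a_\omega+g^P_\omega,\qquad x^P_\omega=y^P_\omega+\zeta^P_\omega.$$
The noise is split in two only for the analysis.
3. Mark each vertex with probability $1-e^{-\tau}$. Let $T$ be the set of leaves that lie in no marked vertex's subtree. Then $\mathbb E|T|=e^{-0.01}2^L\ge0.99\cdot2^L$.
4. Draw a shift $w\in\mathbb R^n$, from a distribution specified below.

Alice receives $(x^A_\omega)_{\omega\in\Omega}$. Bob receives $T$ and $(x^B_\omega+w)_{\omega\in T}$.

In an *$m$-bit protocol*, Alice sends $\Pi\in\{0,1\}^m$, possibly using private coins. Bob then deterministically selects $h$ from a fixed family of at most $2^m$ functions $\mathbb R^n\to\{0,1\}$. Charlie uses $h$ to tell an unshifted fresh point from a shifted one. The protocol's *advantage* is
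$$\mathrm{adv}=\mathbb E\Big[2^{-L}\sum_{\omega\in T}\big(h(x^C_\omega)-h(x^C_\omega+w)\big)\Big].$$

**Theorem 3.1.** *Consider an $m$-bit protocol, and let $\mu=I(\Pi;\xi)\le m$, where $\xi=(\xi_v)_v$.*

*(a) If $w=R\mathbf e_j$ with $R>0$ and $j$ uniform in $[n]$, then $\mathrm{adv}\le\frac32R\sqrt{\sigma^{-2}+8m/(n\tau^2)}$.*

*(b) If $w\sim\mathcal N(0,\kappa^2I_n)$ and $\sigma=1$, then $\mathrm{adv}\le\kappa^2\sqrt{n+2\mu/\tau^2}$.*

### 3.2 Hypothesis classes

Label Alice's points 1 and Bob's points 0. Say that the protocol *fails* if $T\neq\emptyset$ and $h$ mislabels more than 40% of Alice's points or more than 40% of Bob's points.

**Lemma 3.2 (Reduction).** *An $m$-bit protocol that fails with probability $\beta$ has*
$$\mathrm{adv}\ge0.19-2\beta-2\sqrt{m2^{-L}}.$$

*Proof.* Let $X=2^{-L}\sum_{\omega\in T}\big(h(x^A_\omega)-h(x^B_\omega+w)\big)$. We always have $X\ge|T|2^{-L}-2$. Unless the protocol fails, $X\ge|T|2^{-L}-0.8$. Hence $\mathbb EX\ge0.19-2\beta$.

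Now condition on $\xi,T,w$. For a fixed function $f$,
$$2^{-L}\sum_{\omega\in T}\big(f(x^A_\omega)-\mathbb Ef(x^C_\omega)\big)$$
is a sum of at most $2^L$ independent centered terms, each lying in an interval of length $2^{-L}$. By Hoeffding's lemma, its maximum over the family has expectation at most $\sqrt{m2^{-L}}$. The same holds for $2^{-L}\sum_{\omega\in T}\big(\mathbb Ef(x^C_\omega+w)-f(x^B_\omega+w)\big)$.

Since $h$ is conditionally independent of Charlie's points, $\mathrm{adv}\ge\mathbb EX-2\sqrt{m2^{-L}}$. ∎

**Proof of Theorem 1.1.** We may assume that $n$ is large. Set $L=\lceil\log_2n\rceil$, $\sigma=n$, $R=1000L$, and $w=R\mathbf e_j$ for a uniform $j$. Define $\chi:\mathbb R^n\to\{0,1\}^n$ by
$$\chi(x)_i=\lfloor x_i/R\rfloor\bmod2.$$
Adding $w$ to $x$ flips exactly the $j$-th bit of $\chi(x)$.

The first task is uniform over the images of Alice's points under $\chi$, with label 1. The second is uniform over the images of Bob's points, with label 0. If $T$ is empty, the second task is an arbitrary fixed one.

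The $j$-th coordinate of each $x^A_\omega$ and $x^B_\omega$ differs from $\xi_{o,j}$ by an $\mathcal N(0,L+2)$ variable. All these differences are at most $4L$ in absolute value, except with probability $2^{L+2}e^{-4L}=o(1)$. Since $\sigma/R\to\infty$, the number $\xi_{o,j}$ is within $4L$ of $R\mathbb Z$ with probability $0.008+o(1)$. Outside these two events, bit $j$ is constant on the first task and has the opposite value on the second. A literal then realizes both tasks.

Alice and Bob run the learner, and Bob composes its output with $\chi$. For some fixing of the learner's random string, this is an $m$-bit protocol with $\beta\le0.02$. Lemma 3.2 and Theorem 3.1(a) give
$$0.15\le2\sqrt{m/n}+1500L\sqrt{n^{-2}+8m/(n\tau^2)}=o(1)+O\big(L^2\sqrt{m/n}\big).$$
Thus $m=\Omega(n/L^4)$. ∎

**Proof of Theorem 1.2.** Use $L$ from the statement as the depth, and set
$$n=\left\lfloor\frac{L}{500\gamma^2}\right\rfloor,\quad\sigma=1,\quad\kappa=\frac{20L}{\sqrt n},\quad\alpha=\left\lfloor\frac{0.4}\epsilon\right\rfloor,\quad K=k\alpha\le2^L.$$
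By choosing $C_0$ large, we make both $L$ and $n/L^4$ exceed any desired constant.

Alice receives points from $K$ independent trees. Each of her $k$ tasks is uniform over the points of $\alpha$ trees, with label 1. Bob receives his input for a uniformly random tree $i^*$, with $w\sim\mathcal N(0,\kappa^2I_n)$. His task is uniform over his points, with label 0.

We check separability. There are at most $2\cdot4^L$ points. Before shifting, each is distributed as $\mathcal N(0,(L+3)I_n)$ and is independent of $w$. Let $\hat w=w/\|w\|$. By Gaussian concentration and a union bound, with probability at least $0.99$ all unshifted points $x$ satisfy
$$|\langle\hat w,x\rangle|\le4L\quad\text{and}\quad\|x\|\le3\sqrt{nL},$$
and also $10L\le\|w\|\le30L$. On this event, $5L-\langle\hat w,\cdot\rangle$ is at least $L$ on all of Alice's points and at most $-L$ on Bob's shifted points.

Present each point $x$ to the learner as $(x,L)/(4\sqrt{nL})$, replacing it by $0$ if it falls outside the unit ball. On the event above no point is replaced, and the unit vector $(-\hat w,5)/\sqrt{26}$ has margin at least $\sqrt{L/(416n)}\ge\gamma$.

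Error $\epsilon$ on one of Alice's tasks implies error at most $\alpha\epsilon\le0.4$ on each of its trees. We may therefore fix the learner's random string so that the failure probability, averaged over $i^*$, is at most $0.02$.

For each value $i$ of $i^*$ we obtain an $m$-bit protocol, with the other trees serving as Alice's private coins. Let $\mu_i=I(\Pi;\xi^{(i)})$. The trees are independent, so $\sum_i\mu_i\le m$. Averaging Lemma 3.2 and Theorem 3.1(b) over $i$ and using concavity,
$$0.15-2\sqrt{m2^{-L}}\le\frac{400L^2}n\sqrt{n+\frac{2m}{K\tau^2}}.$$

If $m\ge2^L/1600$, the theorem holds by the choice of $L$. Otherwise the left side is at least $0.1$. As $n/L^4$ is large, we obtain $m=\Omega(K\tau^2n^2/L^4)=\Omega(k/(\epsilon\gamma^4L^4))$. ∎

### 3.3 Communication lower bound

For a fixed set $T\subseteq\Omega$, let $y_T=(y^B_\omega,y^C_\omega)_{\omega\in T}$. Define
$$Z_v=\sum_{\omega\in\Omega_v}(g^B_\omega+g^C_\omega),\qquad s_T=\mathbb E[Z_o\mid\Pi,y_T],\qquad J(T)=\mathbb E\|s_T\|^2.$$
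The noise at leaves outside $T$ is independent of $(\Pi,y_T)$. So $s_T$ is the score of $(\Pi,y_T)$ in the sense of Section 2, and $s_\emptyset=0$. The next lemma is the main step of the paper.

**Lemma 3.3 (Fisher information after pruning).** *For the random set $T$ of Section 3.1,*
$$\mathbb E\,J(T)\le\frac n{\sigma^2}+\frac{8\mu}{\tau^2}.$$

*Proof.* Let $M(T)=I(\Pi;y_T)$. The noise $(g^B,g^C)$ is independent of $(\xi,\Pi)$, so $I(\Pi;\xi,g^B,g^C)=\mu$. In particular $0\le M(T)\le\mu$.

Write $T-v=T\setminus\Omega_v$, and for a set function $F$ write $\Delta_vF=F(T)-F(T-v)$. Conditional expectations are orthogonal projections, so
$$\mathbb E\|s_T-s_{T'}\|^2=J(T)-J(T')\qquad\text{for }T'\subseteq T.\tag{1}$$
Both $J$ and $M$ are therefore monotone. We first prove that every fixed $T$ satisfies
$$J(T)-\frac n{\sigma^2}\le2\sqrt{\Big(\mu+\sum_v\Delta_vM\Big)\sum_v\Delta_vJ}.\tag{2}$$

**Step 1: the estimate without the message.** Let $\hat Z_v=\mathbb E[Z_v\mid y_T]$ and $u_v=Z_v-\hat Z_v$. The covariance of $Z_v$ with $y^B_\omega$ or $y^C_\omega$ is $I_n$ if $\omega\in\Omega_v$, and zero otherwise. The same is true of $\xi_v$ when $v\neq o$, and of $\xi_o/\sigma^2$ when $v=o$. All these variables are centered and jointly Gaussian, so
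$$\hat Z_v=\mathbb E[\xi_v\mid y_T]\quad(v\ne o),\qquad\hat Z_o=\sigma^{-2}\,\mathbb E[\xi_o\mid y_T].$$

For $v\ne o$, it follows that $\hat Z_v$ is Gaussian with covariance at most $I_n$. It is also uncorrelated with $y_{T-v}$, and hence independent of it. At the root, $\mathbb E\langle\hat Z_o,s_T\rangle=\mathbb E\|\hat Z_o\|^2\le n/\sigma^2$. Since $J(T)=\mathbb E\langle Z_o,s_T\rangle$, we get
$$J(T)-\frac n{\sigma^2}\le\sum_{\omega\in\Omega}\mathbb E\langle u_\omega,s_T\rangle.\tag{3}$$

**Step 2: telescoping along each path.** Let $v^+$ denote the parent of $v$. Since $s_{T-o}=0$, every leaf $\omega$ satisfies
$$s_T=(s_T-s_{T-\omega})+\sum_{v\ne o:\ \omega\in\Omega_v}(s_{T-v}-s_{T-v^+}).$$
Using $u_v=\sum_{\omega\in\Omega_v}u_\omega$, the right side of (3) becomes
$$\sum_{\omega\in\Omega}\mathbb E\langle u_\omega,s_T-s_{T-\omega}\rangle+\sum_{v\ne o}\mathbb E\langle u_v,s_{T-v}-s_{T-v^+}\rangle.\tag{4}$$

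**Step 3: the first sum.** The Gaussian vector $u=(u_\omega)_{\omega\in\Omega}$ has covariance at most $2I$ and is independent of $y_T$. By Fact 2.1,
$$\sum_\omega\mathbb E\big\|\mathbb E[u_\omega\mid\Pi,y_T]\big\|^2\le4I(u;\Pi\mid y_T)\le4\mu.$$
Each $s_T-s_{T-\omega}$ is a function of $(\Pi,y_T)$. By Cauchy–Schwarz and (1), the first sum in (4) is at most $2\sqrt{\mu\sum_{\omega\in\Omega}\Delta_\omega J}$.

**Step 4: the second sum.** The vector $s_{T-v}-s_{T-v^+}$ is a function of $(\Pi,y_{T-v})$. By (1) and monotonicity, its mean squared norm is at most $\Delta_{v^+}J$.

The vector $Z_v$ is independent of $(\Pi,y_{T-v})$. Hence Step 1 and Fact 2.1 give
$$\mathbb E\big\|\mathbb E[u_v\mid\Pi,y_{T-v}]\big\|^2=\mathbb E\big\|\mathbb E[\hat Z_v\mid\Pi,y_{T-v}]\big\|^2\le2I(\hat Z_v;\Pi\mid y_{T-v})\le2\Delta_vM.$$
The last inequality holds because $\hat Z_v$ is a function of $y_T$.

Each internal vertex has two children, so the second sum in (4) is at most
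$$\sum_{v\neq o}\sqrt{2\Delta_vM\cdot\Delta_{v^+}J}\le2\sqrt{\sum_v\Delta_vM\cdot\sum_{v\notin\Omega}\Delta_vJ}.$$
Adding the bounds of Steps 3 and 4 and applying Cauchy–Schwarz proves (2).

**Step 5: integrating over the pruning rate.** Mark each vertex at an independent exponential time of rate 1. Let $T_t$ be the set of surviving leaves at time $t$, so that $T_\tau$ has the law of $T$. For every set function $F$,
$$\frac d{dt}\mathbb EF(T_t)=-\mathbb E\sum_v\big(F(T_t)-F(T_t-v)\big).$$

Put $\phi(t)=\mathbb EJ(T_t)-n/\sigma^2$ and $\psi(t)=\mathbb EM(T_t)$. Both functions are smooth and nonincreasing. Taking expectations in (2) and using Cauchy–Schwarz gives
$$\phi\le2\sqrt{(\mu-\psi')(-\phi')}.$$
If $\phi(\tau)\le0$, we are done. Otherwise $\phi>0$ on $[0,\tau]$. Divide by $\phi$, integrate, and use Cauchy–Schwarz once more:
$$\tau\le2\sqrt{\int_0^\tau(\mu-\psi')\,dt\int_0^\tau\frac{-\phi'}{\phi^2}\,dt}\le2\sqrt{\frac{\mu\tau+\mu}{\phi(\tau)}}.$$
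As $\tau\le1$, this yields $\phi(\tau)\le8\mu/\tau^2$. ∎

**Proof of Theorem 3.1.** Fix $T$ and $\omega\in T$, and let
$$\delta=\mathbb E\big[h(x^C_\omega)-h(x^C_\omega+w)\big],\qquad V=(\Pi,y_T+w).$$
Bob's function $h$ is determined by $V$ and the independent noise $\zeta^B$. The vector $y^C_\omega+w$ is part of $V$, and
$$x^C_\omega=(y^C_\omega+w)+(\zeta^C_\omega-w),\qquad x^C_\omega+w=(y^C_\omega+w)+\zeta^C_\omega.\tag{5}$$

*(a)* Let $h_0$ be the function Bob would select if his points were not shifted. It does not depend on $j$.

For each fixed $j$, (5) expresses both terms of $\delta$ as expectations of $[0,1]$-valued functions of $V$. Replacing $V$ by $(\Pi,y_T)$ turns them into $\mathbb Eh_0(x^C_\omega-w)$ and $\mathbb Eh_0(x^C_\omega)$. By Fact 2.2,
$$\delta\le R\sqrt{J(T)/n}+\mathbb E\big[h_0(x^C_\omega-w)-h_0(x^C_\omega)\big].$$

To bound the last term, write $x=x^C_\omega$ and $\zeta=\zeta^C_\omega$. Since $\zeta$ is independent of $(h_0,y^C_\omega)$, the pair $(h_0,x)$ has score $\mathbb E[\zeta\mid h_0,x]$.

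Decompose $\zeta=\mathbb E[\zeta\mid x]+\zeta'$. The first part has mean squared norm $n/(\sigma^2+L+2)$. The second is Gaussian, is independent of $x$, and has covariance at most $I_n$. As $h_0$ takes at most $2^m$ values, orthogonality and Fact 2.1 give
$$\mathbb E\|\mathbb E[\zeta\mid h_0,x]\|^2\le n/\sigma^2+2m.$$
Applying Fact 2.2 again,
$$\delta\le R\sqrt{J(T)/n}+\frac R2\sqrt{\sigma^{-2}+2m/n}.$$
Average over $T$ and $\omega$, and apply Lemma 3.3 with $\mu\le m$.

*(b)* By (5) and Fact 2.3,
$$\delta\le\big\|(V,\zeta^C_\omega-w)-(V,\zeta^C_\omega)\big\|_{\mathsf{TV}}\le\frac{\kappa^2}2\sqrt{J(T)+n/2}.$$
Averaging and applying Lemma 3.3 with $\sigma=1$ finishes the proof. ∎

## 4 A multi-pass algorithm

We prove part 1 of Theorem 1.3. Identify a point with the vector $x\in\{0,1\}^N$ of its labels under all hypotheses. Its true label is then $x_{j^*}$ for an unknown $j^*$. Put $\eta=\epsilon/4$.

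**Reduction to one label per task.** For $i,i'\in\{1,2\}$, we seek a function $f_{ii'}$ that rejects mass at most $\eta$ of task $i$'s positives and accepts mass at most $\eta$ of task $i'$'s negatives. Then
$$(f_{11}\wedge f_{12})\vee(f_{21}\wedge f_{22})$$
has error at most $\epsilon$ on both tasks. Each $f_{ii}$ is found within one stage. We find the other two in parallel, as follows.

Let $Q$ be task $i$ restricted to positives, and let $P$ be task $i'$ restricted to negatives. We do not normalize these measures, and write $\mathbb E_P,\mathbb E_Q$ for their integrals. Thus $x_{j^*}=1$ under $Q$ and $x_{j^*}=0$ under $P$.

**Sampling coordinates.** Draw a multiset $S$ of $s=\lceil\sqrt{N/c}+C'\log N\rceil$ uniform indices, where $C'$ is a large constant, and write $z=x_S$. View each coordinate $x_j$ as a vector of squared norm at most 2 in $L_2(P)\oplus L_2(Q)$. With probability $0.999$, every $\theta$ in this space satisfies
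$$\frac1N\sum_{j=1}^N\langle\theta,x_j\rangle^2\le\frac2s\sum_{j\in S}\langle\theta,x_j\rangle^2+\lambda\|\theta\|^2,\qquad\lambda=\frac{C'\log N}s.\tag{6}$$

Indeed, the matrix Chernoff bound [Tro12] states the following. The average of $s$ independent positive semidefinite matrices of dimension at most $N$, each with mean $I$ and norm at most $H$, dominates $I/2$ except with probability $Ne^{-s/(8H)}$. Apply this on the span of the $x_j$ to
$$(\Sigma+\lambda I)^{-1/2}(x_jx_j^\top+\lambda I)(\Sigma+\lambda I)^{-1/2},\qquad\Sigma=\frac1N\sum_jx_jx_j^\top,$$
with $H=1+2/\lambda$.

**Filtering.** Let $p=\lceil\log_2s\rceil$, $r=p(2p+1)$ and $\Lambda=r/\eta$. Maintain a set $U$, initially $\{0,1\}^s$, and define
$$A=I+\mathbb E_P[zz^\top],\qquad B=\mathbb E_Q[zz^\top\mathbf 1_U],\qquad\Gamma=A^{-1/2}BA^{-1/2}.$$
Repeat the following $r$ times.

1. Draw $g\sim\mathcal N(0,I_s)$ and compute $w=A^{-1/2}\Gamma^pg=(A^{-1}B)^pA^{-1/2}g$.
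2. Delete from $U$ all $z$ with $\langle w,z\rangle^2>\Lambda(w^\top Aw+1)$. Record the deletion by storing $w$ and the threshold.

Each matrix is applied during the stage of the task that defines it, so only vectors are carried between stages. Filtering takes $O(rp)=O(\log^3N)$ passes.

**Lemma 4.1.** *After filtering, $P(z\notin U)\le\eta$. With probability at least $0.999$, also $\|\Gamma\|=O(\Lambda)$.*

*Proof.* Since $\mathbb E_P\langle w,z\rangle^2\le w^\top Aw$, each round deletes $P$-mass at most $1/\Lambda$. This gives the first claim.

Let $\Phi=\operatorname{tr}\Gamma^{2p+1}$, and use primes for values after a round. We have $0\preceq\Gamma'\preceq\Gamma$. A unit eigenvector $v$ of $\Gamma'$ with eigenvalue $t$ therefore satisfies $v^\top\Gamma^{2p}v\ge(v^\top\Gamma v)^{2p}\ge t^{2p}$. Hence
$$\Phi'\le\operatorname{tr}(\Gamma'\Gamma^{2p})=\mathbb E_Q[\nu(z)\mathbf 1_{U'}],\qquad\text{where }\nu(z)=\|\Gamma^pA^{-1/2}z\|^2.$$

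For fixed $z$, we have $\langle w,z\rangle\sim\mathcal N(0,\nu(z))$. If $z$ survives and $\nu(z)>0$, there are two cases. Either $\langle w,z\rangle^2\le\nu(z)/4$, which has probability below $0.4$, or $\nu(z)\le4\Lambda(w^\top Aw+1)$. Also, $\mathbb E_Q[\nu\mathbf 1_U]=\Phi$ and $\mathbb E_g[w^\top Aw]=\operatorname{tr}\Gamma^{2p}$. Thus
$$\mathbb E_g\Phi'\le0.4\Phi+4\Lambda(\operatorname{tr}\Gamma^{2p}+1)\le\Phi/2+s(40\Lambda)^{2p+1}.$$
The last step treats eigenvalues above and below $40\Lambda$ separately.

Initially $\Phi\le s^{2p+1}\le2^r$, so at the end $\mathbb E\Phi\le3s(40\Lambda)^{2p+1}$. Markov's inequality and $s\le2^p$ finish the proof. ∎

**Cancelling the means.** If $Q(z\in U)\le\eta$, output the indicator of $z\notin U$. Otherwise let
$$q=\mathbb E_Q[z\mid z\in U],\qquad a=A^{-1}q,\qquad\rho=\mathbb E_Q[x\mid z\in U]-\mathbb E_P[\langle a,z\rangle x]\in\mathbb R^N.$$
The learner stores $a$ but not $\rho$. Since $qq^\top\preceq B/\eta$,
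$$\|a\|^2+\mathbb E_P\langle a,z\rangle^2=q^\top A^{-1}q\le\|\Gamma\|/\eta=O(\Lambda/\eta).$$

We have $\rho_{j^*}=1$ and $\rho_S=q-(A-I)a=a$. Moreover $\rho_j=\langle\theta,x_j\rangle$ for $\theta=(-\langle a,z\rangle,\ \mathbf 1_U/Q(z\in U))$, and $\|\theta\|^2=O(\Lambda/\eta)$. So (6) gives
$$\|\rho\|^2\le D:=O\left(\frac{N\Lambda\log N}{s\eta}\right).$$

**Finding the target.** Split $[N]$ into $c'=\lfloor c/4\rfloor$ groups by a pairwise independent hash function. With probability $0.999$, the restriction of $\rho$ to the group of $j^*$ has squared norm at most $W=O(1+D/c')$.

CountSketch [CCF02] is a linear sketch with $O(W\log N)$ entries and $O(\log^2N)$ random bits. For any vector of squared norm at most $W$, it estimates all coordinates to within $1/4$ with probability $0.999$.

Spend two passes on each group. In the first, sketch the restriction of $\rho$, with each task adding its own term. Keep up to $4W$ indices whose estimates are at least $3/4$. In the second, test these hypotheses on both tasks. In the group of $j^*$, at most $4W$ indices qualify, and $j^*$ is one of them. So we find a hypothesis that passes the test.

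**Resources.** Unlimited sampling estimates all the integrals to any desired accuracy. Each stored vector comes from $O(\log N)$ multiplications by matrices of norm at most $s$. Hence $O(\log^2(N/\epsilon))$ bits per entry make rounding errors smaller than any fixed power of $\epsilon/N$, which affects only the constants above.

The number of passes is $O(\log^3N)+2c'\le c$. The two parallel runs together fail with probability below $0.01$. The memory is
$$(s+W)\,\mathrm{polylog}(N/\epsilon)=\sqrt{N/c}\cdot\mathrm{poly}(\log N,1/\epsilon).\qquad∎$$

## 5 A matching multi-pass lower bound

We prove part 2 of Theorem 1.3 by a reduction from the following problem.

**Theorem 5.1 (Gap-$\ell_\infty$ [BJKS04]).** *Alice and Bob hold $u,v\in\{0,\dots,r\}^n$, where $r\ge2$. Distinguishing $\|u-v\|_\infty\le1$ from $\|u-v\|_\infty=r$ with bounded error requires $\Omega(n/r^2)$ bits of public-coin communication, with any number of rounds.*

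Let $\varphi$ be the even function of period 4 that equals 1 on $[0,\frac12]$, equals $\cos^2(\frac\pi2(t-\frac12))$ on $[\frac12,\frac32]$, and equals 0 on $[\frac32,2]$. It is continuously differentiable, and $(\varphi')^2=\pi^2\varphi(1-\varphi)$.

For $\rho\in(\mathbb R/4\mathbb Z)^n$, let $P_\rho$ be the product distribution on $\{0,1\}^n$ with means $\varphi(\rho_j)$.

**Lemma 5.2.** *Fix $f:\{0,1\}^n\to\{0,1\}$ and $\delta\in\mathbb R^n$ with $\|\delta\|_\infty\le2/r$. Let $F(\rho)=\mathbb E_{P_\rho}f$. For uniform $\rho$,*
$$\Pr\big[|F(\rho+\delta)-F(\rho)|\ge0.2\big]\le2e^{-r^2/500}.$$

*Proof.* The difference equals $\int_0^1G(\rho+t\delta)\,dt$, where $G(\rho)=\sum_j\delta_j\varphi'(\rho_j)D_j$. Here $D_j$ is the expected change in $f$, under $P_\rho$, when bit $j$ is changed from 0 to 1.

Represent each $\rho_j$ in $[-2,2]$ and condition on all the $|\rho_j|$. This fixes the $D_j$, and makes $G$ a sum with independent uniform signs. By Bessel's inequality, the squares of its coefficients sum to at most
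$$\frac{4\pi^2}{r^2}\sum_j\varphi(\rho_j)(1-\varphi(\rho_j))D_j^2\le\frac{4\pi^2}{r^2}\operatorname{Var}_{P_\rho}f\le\frac{\pi^2}{r^2}.$$
Thus $\mathbb Ee^{\lambda G}\le e^{\lambda^2\pi^2/(2r^2)}$ for all real $\lambda$. Each $\rho+t\delta$ is uniform, so Jensen's inequality gives the same bound for the integral. A Chernoff bound completes the proof. ∎

**Proof of Theorem 1.3, part 2.** Suppose the learner has $m\ge1$ bits, and let $r=\lceil100\sqrt m\rceil$. The players draw a public uniform $\rho$. Alice's task is $P_{\rho+2u/r}$ with label 1, and Bob's is $P_{\rho+2v/r}$ with label 0. They simulate the learner and accept if its output has error at most $0.4$ on both tasks. This costs $O(cm)$ bits.

Suppose $|u_j-v_j|=r$ for some $j$. With probability $1/2$, bit $j$ is then constant on both tasks, with opposite values. The tasks are realizable in that case, so the players accept with probability at least $0.49$.

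Suppose instead that $\|u-v\|_\infty\le1$. Condition on the learner's random string. Acceptance requires one of its $2^m$ possible outputs to have expectations on the two tasks that differ by at least $0.2$. By Lemma 5.2, this has probability at most $2^{m+1}e^{-20m}<0.01$.

A constant number of repetitions therefore solves Gap-$\ell_\infty$. Theorem 5.1 gives $cm=\Omega(n/m)$, as required. ∎

## 6 Discussion

The lower bound of [CPP22] says that a continual learner may be unable to save memory by sharing it across tasks. Our results identify a second cost, which can be much larger. Between tasks, the learner must keep enough information to distinguish the old data from new data that closely resembles it. This can take almost one bit per hypothesis for a finite class, and almost an entire training set per task for linear classifiers.

Some questions remain. Our bounds are tight only up to logarithmic factors. For two tasks, we do not know how the memory falls from about $N$ to about $\sqrt N$ between two and $O(\log^3N)$ passes. We also do not know whether $\tilde O(\sqrt N)$ bits and polylogarithmically many passes suffice for polynomially many tasks.

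## Appendix A: Proofs for Section 2

**Proof of Fact 2.1.** Fix a value of $W$, and let $v$ be the conditional mean of $U$. Apply the variational formula for KL divergence with test function $\langle v,U\rangle/\lambda$. The divergence of the conditional law of $U$ from its unconditional law is at least
$$\|v\|^2/\lambda-\log\mathbb Ee^{\langle v,U\rangle/\lambda}\ge\|v\|^2/(2\lambda).$$
Average over $W$. ∎

**Proof of Fact 2.2.** Let $\varrho$ be the standard Gaussian density on $\mathbb R^n$. The density of $(W,Y+w)$ is
$$p_w(b,y)=\mathbb E\Big[\mathbf 1[W=b]\prod_i\varrho(y_i-w-A_i)\Big].$$
Differentiating under the expectation shows that $\nabla_w\log p_w$, evaluated at $(W,Y+w)$, equals $s$. Hence $\|\partial_tp_{t\mathbf e_j}\|_1=\mathbb E|s_j|$ for every $t$. The $j$-th total variation distance is therefore at most $|R|\,\mathbb E|s_j|/2$. Average over $j$ and apply Cauchy–Schwarz. ∎

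**Proof of Fact 2.3.** The Gaussian log-Sobolev inequality [Gro75] states that a law $\nu$ with density $f$ relative to $\mathcal N(0,\kappa^2I)$ has divergence at most $\frac{\kappa^2}2\mathbb E_\nu\|\nabla\log f\|^2$ from it. For the law of $w$ given $V$, this density is proportional to $p_w(V)$. The preceding proof then gives
$$\iota:=I(V;w)\le\frac{\kappa^2}2\,\mathbb E\|s\|^2.$$

Write $\mathsf h$ for differential entropy. The conditional entropy power inequality [Ber74], followed by the weighted AM–GM inequality, gives
$$e^{2\mathsf h(\zeta-w\mid V)/n}\ge e^{2\mathsf h(\zeta)/n}+e^{2\mathsf h(w\mid V)/n}=2\pi e\big(1+\kappa^2e^{-2\iota/n}\big)\ge2\pi e(1+\kappa^2)\exp\Big(-\frac{2\iota}n\cdot\frac{\kappa^2}{1+\kappa^2}\Big).$$
Thus $I(V;\zeta-w)\le\kappa^2\iota$. Since $\zeta$ is independent of $V$,
$$\mathsf{KL}\big((V,\zeta-w)\,\|\,(V,\zeta)\big)=I(V;\zeta-w)+\frac n2\big(\kappa^2-\log(1+\kappa^2)\big)\le\frac{\kappa^4}2\Big(\mathbb E\|s\|^2+\frac n2\Big).$$
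Pinsker's inequality completes the proof. ∎
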